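\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Popularity Adjusted Block Models are Parallel Null Flats:\\
Identifiability and Perfect Recovery at Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koo, Tang and Trosset represented the Popularity Adjusted Block Model (PABM) with $K$ communities as a Generalized Random Dot Product Graph of dimension $K^2$. They used this representation to detect communities when the edge probability matrix has rank $K^2$. We give a representation that has a converse and is valid at every rank: a positive matrix is a PABM if and only if the spectral embedding of its doubly centered logarithm places the communities on parallel null flats. The dimension is at most $2K-2$, which is best possible. This geometry lets us describe all positive PABMs that have more than one community structure. Some have rank $K^2$, so full rank does not imply identifiability. We then construct polynomial-time algorithms that recover every label with no condition on the rank or the eigenvalues. For incoherent models on $n$ vertices with edge probabilities of order $\rho$, recovery is governed by a local margin $\Delta$ and a global margin $\Gamma$. We prove that $\Delta^2\gtrsim\rho\log n$ and $\Gamma^2\gtrsim\rho\sqrt n$ suffice and that both orders are optimal. The second condition is weaker by a factor of $n$ than the one previously known for this margin.
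\end{abstract}

\section{Introduction}

A block model explains the edge probability matrix $P$ of a random graph by a hidden partition of the vertices. In the Stochastic Block Model (SBM), each block of $P$ is constant. The Degree-Corrected Block Model of Karrer and Newman (2011) rescales each vertex by one parameter. The Popularity Adjusted Block Model (PABM) of Sengupta and Chen (2018) gives each vertex one parameter per community, so that each block is an arbitrary nonnegative matrix of rank one. With each gain in flexibility it becomes less clear that $P$ determines the partition, and how the partition should be found.

One approach to these questions is geometric. A Generalized Random Dot Product Graph (GRDPG) writes $P_{ij}$ as an indefinite inner product of latent vectors (Rubin-Delanchy et al., 2022). The main theorem of Koo, Tang and Trosset (2021) is that a PABM with $K$ communities is a GRDPG of dimension $K^2$ whose communities occupy orthogonal subspaces. When $P$ has rank $K^2$, the eigenvectors of $P$ inherit this orthogonality. Koo et al.\ built on this to propose Orthogonal Spectral Clustering, with a guarantee of perfect recovery when the average degree is $\omega(\log^4 n)$.

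Their representation is constructed from a partition that is already known. It does not say which partitions are compatible with a given $P$, and below rank $K^2$ the orthogonality need not be visible in $P$. The present work shows that full rank is neither necessary nor sufficient for recovery, and supplies what should replace it.

Section~\ref{sec:geometry} characterizes positive PABMs by a configuration of dimension at most $2K-2$ that is computed from $P$ alone. From it we determine exactly when two partitions fit the same $P$. We also show that the largest possible number of community structures lies between $K!$ and $2^KK!$, however large $n$ is. Section~\ref{sec:algorithms} gives polynomial-time algorithms for perfect recovery at any rank, together with lower bounds of matching order. In particular, if the labels and popularities are drawn independently from any fixed distribution whose edge probabilities determine the communities, then average degree $C\log n$ suffices. Section~\ref{sec:discussion} lists what remains open. Theorems~\ref{thm:flats} and~\ref{thm:ident} are proved where they are stated, and the statistical results are proved in the Appendix.

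\section{PABMs are Parallel Null Flats}\label{sec:geometry}

This section concerns the edge probability matrix itself. We attach a point configuration to every positive symmetric matrix and show that each way of writing the matrix as a PABM can be read from that one configuration.

\subsection{Notation and Scope}

Let $P\in[0,1]^{n\times n}$ be symmetric. The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. The diagonal of $P$ is part of the model but is never sampled. We call $P$ \emph{positive} if all its entries are positive. For a matrix $M$ we write $M_i$ for its $i$th column, $\sigma_r(M)$ for its $r$th largest singular value, and $\|M\|$, $\|M\|_F$ for its spectral and Frobenius norms.

A \emph{labeling} is a map $w\colon[n]\to[K]$, where $K\ge2$ is fixed. Its nonempty fibers are its \emph{classes}, and we use the same letter for the partition they form. The block of $M$ with rows $w^{-1}(a)$ and columns $w^{-1}(b)$ is $M_w^{(ab)}$. The distance $d(w,z)$ is the number of vertices at which two labelings differ, minimized over permutations of the labels.

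\subsection{Two Latent Representations}

\begin{definition}[Popularity Adjusted Block Model]
Let $z$ be a labeling with nonempty communities $C_k=z^{-1}(k)$, let $\rho\in(0,1]$, and let $\lambda_i=(\lambda_{i1},\dots,\lambda_{iK})^\top\in[0,1]^K$. The PABM with these parameters has
\[P_{ij}=\rho\,\lambda_{iz_j}\lambda_{jz_i}.\]
All parameters other than $K$ may depend on $n$.
\end{definition}

\begin{remark}\label{rem:ktt}
Let $x_i\in\R^{K^2}$ consist of $K$ blocks of length $K$, with $\lambda_i$ in block $z_i$ and zeros elsewhere, and let $X$ have rows $x_i^\top$. Theorem~1 of Koo et al.\ (2021) amounts to $P=\rho X\Pi X^\top$, where $\Pi$ is the permutation matrix that exchanges coordinates $(k,\ell)$ and $(\ell,k)$. The signature of $\Pi$ is $(K(K+1)/2,\,K(K-1)/2)$. In particular $P$ has rank at most $K^2$, and
\[S_k=\spn\{P_i:i\in C_k\}\]
has dimension at most $K$.
\end{remark}

\begin{definition}[Admissible partition]
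A partition $w$ is \emph{admissible} for $P$ if every block $P_w^{(ab)}$ has rank at most one, that is, if
\begin{equation}\label{eq:minor}
P_{ij}P_{i'j'}=P_{ij'}P_{i'j}\qquad\text{whenever } w_i=w_{i'}\text{ and }w_j=w_{j'}.
\end{equation}
It is \emph{irreducible} if it is admissible and no merger of two of its classes is admissible.
\end{definition}

Factoring the blocks shows that $w$ is admissible exactly when $P$ can be written as a PABM with communities $w$. Every refinement of an admissible partition is admissible, so the irreducible partitions are the ones of interest. They include all admissible partitions with the fewest classes.

\begin{definition}[Logarithmic embedding]
Let $P$ be positive, $L=[\log P_{ij}]$ and $J=I-\one\one^\top/n$. Suppose that $JLJ$ has $p$ positive and $q$ negative eigenvalues. Use its spectral decomposition to write $JLJ=YI_{p,q}Y^\top$, where $Y$ has $p+q$ columns and $I_{p,q}=\mathrm{diag}(I_p,-I_q)$. The rows $y_1,\dots,y_n$ of $Y$ are the \emph{logarithmic embedding} of $P$, and $(p,q)$ is its signature.
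\end{definition}

Write $[y,y']=y^\top I_{p,q}y'$, and let $H^\perp$ be the orthogonal complement of a subspace $H$ for this form. We call $H$ \emph{null} (totally isotropic) if $H\subseteq H^\perp$. The translates of a null subspace are \emph{parallel null flats}. The $y_i$ sum to zero and span $\R^{p+q}$, so they also span it affinely.

\begin{remark}
The embedding is classical multidimensional scaling applied to $L$. It writes $P_{ij}=\theta_i\theta_j\exp[y_i,y_j]$ for some $\theta_i>0$. This is a degree-corrected GRDPG with an exponential link, close in form to the eigenmodel of Hoff (2008).
\end{remark}

\subsection{The Geometry of PABMs of Any Rank}

For a partition $z$, let $H_z=\spn\{y_i-y_{i'}:z_i=z_{i'}\}$. Each class of $z$ lies on a translate of $H_z$.

\begin{theorem}[Characterization of the PABM]\label{thm:flats}
Let $P$ be a positive symmetric matrix and let $z$ be a partition with $K$ classes.
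\begin{enumerate}
\item[(a)] $P$ is a PABM with communities $z$ if and only if $H_z$ is null, that is, if and only if the classes lie on parallel null flats.
\item[(b)] In that case $p\le K-1$ and $q\le K-1$.
\item[(c)] If $z$ is irreducible, then the communities lie on distinct translates of $H_z$, and $P_i\notin S_k$ whenever $k\ne z_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $J$ fixes differences of standard basis vectors,
\begin{equation}\label{eq:cross}
[y_i-y_{i'},\,y_j-y_{j'}]=\log\frac{P_{ij}P_{i'j'}}{P_{ij'}P_{i'j}}.
\end{equation}
Comparing with Eq.~\eqref{eq:minor} proves (a).

The quotient $\R^{p+q}/H_z$ is affinely spanned by $K$ points, so $p+q-\dim H_z\le K-1$. A null subspace meets every definite subspace only at $0$, so $\dim H_z\le\min(p,q)$. Hence $\max(p,q)\le K-1$, which is (b).

For (c), let $z_i\neq z_j=k$. Merging the classes of $i$ and $j$ replaces $H_z$ by $H'=H_z+\spn\{y_i-y_j\}$. By irreducibility and (a), $H'$ is not null. In particular $y_i-y_j\notin H_z$.

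Suppose now that $P_i=\sum_{m\in C_k}c_mP_m$. For each $m\in C_k$, the ratio $P_{mr}/P_{jr}$ depends on $r$ only through $z_r$. The same is then true of $P_{ir}/P_{jr}$, and Eq.~\eqref{eq:cross} gives $y_i-y_j\in H_z^\perp$. With $s=\sum_mc_m\lambda_{mk}$, we have $P_{ir}=\rho s\lambda_{rk}$ for $r\in C_k$, and so $P_{ii}=\sum_mc_mP_{im}=\rho s^2$. Thus $P_{ii}P_{jj}=P_{ij}^2$, which means $[y_i-y_j,y_i-y_j]=0$. This makes $H'$ null, a contradiction.
\end{proof}

Part (c) is what remains of the orthogonal subspaces at lower rank. The subspaces $S_k$ may be linearly dependent, but each vertex still lies on exactly one of them.

Because the $y_i$ do not depend on $z$, the theorem also allows different partitions to be compared. The \emph{join} of two partitions is the finest partition that is coarser than both.

\begin{theorem}[All community structures of a PABM]\label{thm:ident}
Let $P$ be a positive symmetric matrix.
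\begin{enumerate}
\item[(a)] Two partitions $z$ and $w$ with join $u$ are both admissible if and only if there are positive numbers $b_{k\ell}$ and $\phi_{im}$ such that
\begin{equation}\label{eq:two}
P_{ij}=b_{z_iw_j}\,b_{z_jw_i}\,\phi_{iu_j}\,\phi_{ju_i}\qquad\text{for all }i,j.
\end{equation}
\item[(b)] $P$ has at most $(2K-1)!!<2^KK!$ irreducible partitions with at most $K$ classes.
\item[(c)] For every $n\ge2K$, some positive $P$ has $K!$ admissible partitions with $K$ classes and none with fewer. Its logarithmic embedding has signature $(K-1,K-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) On any block of $z$ or of $w$, the right side of Eq.~\eqref{eq:two} is a function of $i$ times a function of $j$. This proves sufficiency.

For necessity, let $U_z\subseteq\R^n$ consist of the vectors that are constant on the classes of $z$, so that $U_z\cap U_w=U_u$. Admissibility of $z$ says that $x^\top Lx'=0$ for all $x,x'$ in the Euclidean orthogonal complement of $U_z$. Choose a basis $f_1,\dots,f_n$ of $\R^n$ that contains bases of $U_u$, $U_z$ and $U_w$, and let $f_1^*,\dots,f_n^*$ be the dual basis. Then $L=\sum_{s,t}c_{st}f_sf_t^\top$ with $c_{st}=c_{ts}=(f_s^*)^\top Lf_t^*$.

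If neither $f_s$ nor $f_t$ is in $U_z$, then $f_s^*$ and $f_t^*$ are orthogonal to $U_z$, so $c_{st}=0$. The same holds for $U_w$. Each nonzero term therefore has a factor in $U_u$, or has one factor in $U_z$ and the other in $U_w$. Hence $L=M+M^\top$, where $M_{ij}$ is a function of $(z_i,w_j)$ plus a function of $(i,u_j)$. Exponentiating gives Eq.~\eqref{eq:two}.

(b) Let $H$ be a null subspace of dimension $t$ and let $O\subseteq[n]$ have $m$ elements. Let $\mathcal Z(H,O)$ be the set of irreducible partitions $z$ with at most $K$ classes such that $H\subseteq H_z$ and the elements of $O$ are in different classes. This set is empty if $m>K$. We claim that for $t\le m\le K$,
\[|\mathcal Z(H,O)|\le\psi(m,t):=\frac{(2K-m-t)!}{2^{K-m}(K-m)!}.\]
The case $m=t=0$ is the assertion. Set $\psi(K+1,t)=0$. Direct calculation gives $\psi(m,t)\ge1$, $\psi(m,t)\ge\psi(m+1,t)$, and
\begin{equation}\label{eq:rec}
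\psi(m,t)=\psi(m+1,t)+(m-t)\,\psi(m,t+1)\qquad(t<m).
\end{equation}

We use downward induction on $m+t$. Sort the vertices into \emph{groups} according to the coset $y_i+H^\perp$. These cosets affinely span a space of dimension $t$, so there are at least $t+1$ groups. For $z\in\mathcal Z(H,O)$ we have $H_z\subseteq H_z^\perp\subseteq H^\perp$, so every class of $z$ lies within one group.

If the group of some vertex $i$ misses $O$, then $\mathcal Z(H,O)=\mathcal Z(H,O\cup\{i\})$ and the claim follows by induction. Assume therefore that every group meets $O$. Then $t<m$, and each group contains at most $m-t$ elements of $O$. If every $y_i$ lies in $y_o+H$ for some $o\in O$, then Theorem~\ref{thm:flats}(c) puts $i$ in the class of $o$, and $|\mathcal Z(H,O)|\le1$.

Otherwise fix $i$ with $y_i-y_o\notin H$ for all $o\in O$, and let $z\in\mathcal Z(H,O)$. If the class of $i$ misses $O$, then $z\in\mathcal Z(H,O\cup\{i\})$. If not, it contains one of the at most $m-t$ elements $o\in O$ in the group of $i$. In that case $H'=H+\spn\{y_i-y_o\}$ is null of dimension $t+1$, and $z\in\mathcal Z(H',O)$. Eq.~\eqref{eq:rec} completes the induction.

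(c) Divide the vertices into $2K$ nonempty types. For $i$ of type $a$ and $j$ of type $b$, let $\log P_{ij}=(I_{K,K})_{ab}-1$. For any permutation $\pi$ of $[K]$, the vectors $e_a-e_{K+\pi(a)}$, $a\in[K]$, span a null subspace for $I_{K,K}$. Joining type $a$ with type $K+\pi(a)$ therefore satisfies Eq.~\eqref{eq:minor}, which gives $K!$ admissible partitions.

The zero-sum vectors of $\R^{2K}$ supported on the first $K$ coordinates form a positive definite subspace of dimension $K-1$. Those supported on the last $K$ coordinates form a negative definite one. Hence $p,q\ge K-1$. By Theorem~\ref{thm:flats}(b), equality holds and no admissible partition has fewer than $K$ classes.
\end{proof}

\begin{example}[Full rank without identifiability]\label{ex:grid}
Arrange the vertices in a $K\times K$ grid of cells of equal size. Let $z_i$ and $z_i'$ be the row and column of vertex $i$, and set
\[P^0_{ij}=\rho\exp(-z_iz_j'-z_jz_i').\]
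This is a PABM with communities $z$ and popularities $\lambda_{ik}=e^{-kz_i'}$. The Vandermonde matrix $[e^{-k\ell}]$ is invertible, so $P^0$ has rank $K^2$ and all its nonzero eigenvalues have order $n\rho$. By symmetry $P^0$ is equally a PABM with communities $z'$, and $d(z,z')=n(1-1/K)$. No method can decide between the two. Theorem~\ref{thm:ident}(a) says that every ambiguity comes from such a grid factor $b_{z_iw_j}b_{z_jw_i}$, multiplied by a PABM on the join.
\end{example}

\begin{example}[Identifiability at rank four]\label{ex:four}
Let $\lambda_{ik}=(1+kt_i)/(1+K)$, where $t_i\in[0,1]$ takes more than $K$ values on $C_1$. Then $P$ has rank at most $4$ for every $K$. Any labeling $w$ gives the same label to some $i,i'\in C_1$ with $t_i\ne t_{i'}$. The two sides of Eq.~\eqref{eq:minor} then differ by a nonzero multiple of $(t_i-t_{i'})(z_j-z_{j'})$. No class of an admissible $w$ can therefore meet two communities, and $d(w,z)=0$. This is an instance of the detectability condition of Sengupta and Chen (2018).
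\end{example}

\begin{remark}
When $K$ is not fixed, finding the fewest communities is NP-hard even if $P$ is known. Given a graph on $[n]$, set $P_{ij}=1$ on the diagonal and on edges, and assign reciprocals of distinct primes to the non-edges. By Eq.~\eqref{eq:minor} and unique factorization, a partition is admissible exactly when the union of its non-singleton classes is a clique. The fewest classes is thus $n+1$ minus the clique number.
\end{remark}

\section{Algorithms}\label{sec:algorithms}

Theorem~\ref{thm:ident} suggests dividing community detection from $A$ into two tasks:
\begin{enumerate}
\item Produce a short list of partitions that contains the true one exactly.
\item Choose among the partitions on the list.
\end{enumerate}
Each task turns out to have its own margin, and the two margins have different critical orders.

\subsection{Previous Work}

Let the columns of $V$ be the eigenvectors of $P$ with nonzero eigenvalues. At rank $K^2$, Koo et al.\ (2021) showed that $VV^\top$ vanishes between communities and that it can be estimated entrywise when $n\rho=\omega(\log^4n)$. Yuan et al.\ (2025) observed that $VV^\top$ may also vanish within a community. They obtained perfect recovery from a thresholded cosine method followed by a refinement step. Bhadra, Tang and Sengupta (2025) obtained perfect recovery from a subspace-fitting criterion. All three analyses assume rank $K^2$. Dreveton et al.\ (2025) allow lower rank and express the optimal error rate through Chernoff divergences between labelings that differ at one vertex. Those divergences hold the popularities fixed, so they do not measure the competition from a distant partition with different popularities.

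Sufficient conditions for identifiability were given by Sengupta and Chen (2018) and, for a bipartite version of the model, by Karki, Huang and Zhao (2025). Both ask that certain ratios take more than $K$ values. Noroozi, Rimal and Pensky (2021, Lemma~1) state that linear independence of the popularity vectors also suffices. Example~\ref{ex:grid} is a counterexample to that statement. Their Theorem~3 is the closest predecessor of Theorem~\ref{thm:select} below. It bounds the proportion of errors of an exhaustive least squares search in terms of the margin that we call $\Gamma$. Its hypothesis forces $\Gamma^2\gtrsim\sqrt n\,\|P\|_F$, which has order $\rho n^{3/2}$ when the entries of $P$ have order $\rho$.

Several devices used below are borrowed. Projecting a column on eigenvectors computed without it goes back to McSherry (2001); see also Abbe et al.\ (2020). Enumerating the labels of a small sample is the exhaustive sampling of Arora, Karger and Karpinski (1999), and lists of clusterings were studied by Balcan, Blum and Vempala (2008). Replacing the diagonal of a Gram matrix by an estimate is used by Zhang, Cai and Wu (2022). Our main lower bound uses the chi-squared method for mixtures (Ingster and Suslina, 2003), with paired signs as in Paninski (2008).

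\subsection{Algorithms for Community Detection}

\begin{definition}[Incoherence and margins]
A PABM is \emph{$\mu$-incoherent} if
\begin{equation}\label{eq:inc}
\langle P_i,x\rangle^2\le\frac{\mu}{n}\sum_{j\in C_k}\langle P_j,x\rangle^2\qquad\text{for all }k\in[K],\ i\in C_k,\ x\in\R^n.
\end{equation}
For a matrix $M$ and a labeling $w$, let $\Phi_M(w)^2=\sum_{a,b}\sum_{r\ge2}\sigma_r(M_w^{(ab)})^2$. The \emph{local margin} and the \emph{global margin} of a $\mu$-incoherent PABM are
\[\Delta=\min_i\min_{k\ne z_i}\dist(P_i,S_k),\qquad
\Gamma=\min\Bigl\{\Phi_P(w):d(w,z)>\frac n{2\mu}\Bigr\}.\]
\end{definition}

Eq.~\eqref{eq:inc} bounds the leverage of each vertex within its community and places no restriction on the rank or the eigenvalues. If $\Delta>0$, then no $P_i$ vanishes, and summing Eq.~\eqref{eq:inc} over $C_k$ gives $|C_k|\ge n/\mu$. By Theorem~\ref{thm:flats}(c), $\Delta>0$ for every positive PABM with irreducible communities. In Example~\ref{ex:grid}, $\Gamma=0$.

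\begin{remark}\label{rem:full}
Consider the well-conditioned case of rank $K^2$, in which $\sum_{i\in C_k}\lambda_i\lambda_i^\top\succeq c^2nI$ and $\|\lambda_i\|\ge c$ for all $k$ and $i$. For $i\in C_k$ we have $\langle P_i,x\rangle=\lambda_i^\top\vartheta$, where $\vartheta$ depends only on $k$ and $x$. Hence Eq.~\eqref{eq:inc} holds with $\mu=K/c^2$. In the notation of Remark~\ref{rem:ktt}, $P_i=\rho X\Pi x_i$ and $\sigma_{K^2}(X)\ge c\sqrt n$, and the $x_i$ of different communities are orthogonal. Hence $\Delta\ge c^2\rho\sqrt n$. In this case the condition on $\Delta$ in Theorem~\ref{thm:list} holds as soon as $n\rho\ge C\log n$.
\end{remark}

The first algorithm guesses the labels of a few \emph{anchor} vertices. It represents each community by a bounded convex set generated by its anchors. A linear span would be unsuitable, because at deficient rank the span of noisy anchors contains directions created by the noise.

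\begin{algo}[Anchored Subspace Listing]\label{alg:list}
The input is $A$, $K$, $\mu$, $\rho$ and an integer $T$. Set $\tau=\sqrt{\rho/\log n}$, $\eta=7K\sqrt{\rho\log n}$ and $\kappa=\sqrt{2\mu}$.
\begin{enumerate}
\item For each $i$, let $A^{(i)}$ be $A$ with row and column $i$ set to zero. Let $v_1,\dots,v_{K^2}$ be orthonormal eigenvectors for its $K^2$ eigenvalues of largest modulus. Obtain $v_r^\tau$ from $v_r$ by zeroing the entries of modulus above $\tau$. Set
\[\tilde P_i=\sum_r\langle v_r,A_i\rangle v_r,\qquad \hat P_i=\sum_r\langle v_r^\tau,A_i\rangle v_r.\]
\item Draw anchors $i_1,\dots,i_T$ independently and uniformly from $[n]$.
\item For each guess $g\colon[T]\to[K]$, let $\hat B_k$ be the convex hull of $0$ and the vectors $\pm\hat P_{i_t}$ with $g(t)=k$. If each vertex $i$ has a label $w_i$ such that
\[\dist(\hat P_i,\kappa\hat B_{w_i})\le2\kappa\eta,\qquad
\dist(\hat P_i,\kappa^2\hat B_k)>6\kappa^2\eta\quad\text{for all }k\ne w_i,\]
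then add $w$ to the output list $\mathcal L$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:list}
Suppose that a $\mu$-incoherent PABM has $\Delta>112\,\mu K\sqrt{\rho\log n}$ and that $n\ge n_0(K,\mu)$. Let $\delta=K^2e^{-T/(8\mu)}+1/n$. With probability at least $1-\delta$, the list $\mathcal L$ contains $z$, and every $w\in\mathcal L$ has either $d(w,z)=0$ or $d(w,z)>n/(2\mu)$.
\end{theorem}

The list has at most $K^T$ members, and the theorem does not assume identifiability. In Example~\ref{ex:grid} it shows that the list contains both the rows and the columns of the grid with probability at least $1-2\delta$.

A simple way to choose from the list is to minimize $\Phi_{\tilde P}(w)$, where $\tilde P$ has columns $\tilde P_i$. We call this the \emph{least squares rule}. Its guarantee pays for the estimation of all $nK$ popularities. The next algorithm avoids that cost. It tests each candidate only in the few directions defined by a rival, and it removes the bias from the diagonal of the Gram matrix.

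\begin{algo}[Second Eigenvalue Selection]\label{alg:select}
The input is $A$, $\tilde P$ and $\mathcal L$.
\begin{enumerate}
\item For $w\in\mathcal L$ and $a\in[K]$, let $D_a$ be the diagonal indicator matrix of $w^{-1}(a)$. Let $G_a$ be $AD_aA$ with its $j$th diagonal entry replaced by $\|D_a\tilde P_j\|^2$, for every $j$.
\item For $w'\in\mathcal L$ and $b\in[K]$, let the columns of $F_b$ be the indicators, scaled to unit length, of the nonempty sets $\{j:w_j=b,\ w'_j=\ell\}$, $\ell\in[K]$. Let $s_{ab}(w,w')$ be the second largest eigenvalue of $F_b^\top G_aF_b$, or $0$ if $F_b$ has fewer than two columns.
\item Return a $w\in\mathcal L$ that minimizes $s(w)=\max_{w',a,b}s_{ab}(w,w')$.
\end{enumerate}
\end{algo}

All of these procedures run in time polynomial in $n$ and $K^T$. If $\mathcal L$ is empty, the output is arbitrary.

\begin{theorem}\label{thm:select}
Assume the setting of Theorem~\ref{thm:list}, with $\Gamma>0$.
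\begin{enumerate}
\item[(a)] The output $\hat z$ of the least squares rule satisfies
\[\PP\{d(\hat z,z)>0\}\le\delta+C(K,\mu)\,\frac{\rho n}{\Gamma^2}.\]
\item[(b)] If $P_{ij}\ge\beta\rho$ for all $i,j$ and some $\beta>0$, then the output $\hat z$ of Algorithm~\ref{alg:select} satisfies
\[\PP\{d(\hat z,z)>0\}\le\delta+C(K,\mu,\beta)\,K^T\,\frac{\rho\sqrt n}{\Gamma^2}.\]
\end{enumerate}
\end{theorem}

For any prescribed error probability we may take $T$ constant in (b). Every label is then recovered once
\begin{equation}\label{eq:rates}
\Delta^2\ge C\rho\log n\qquad\text{and}\qquad\Gamma^2\ge C\rho\sqrt n.
\end{equation}

Part (a) allows zero entries, and it gives a statement in which no margins appear. Let $\mathcal F$ be a distribution on $[K]\times[0,1]^K$ that gives each label positive probability, and let $\mathcal X$ be its support. For $x=(k,\lambda)$ and $x'=(\ell,\lambda')$, define the kernel $h(x,x')=\lambda_\ell\lambda'_k$. Call $\mathcal F$ \emph{identifiable} if the partition by labels is the only partition of $\mathcal X$ into at most $K$ classes for which $h$ satisfies Eq.~\eqref{eq:minor}.

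\begin{corollary}\label{cor:iid}
Let the pairs $(z_i,\lambda_i)$ be drawn independently from an identifiable distribution $\mathcal F$. There are constants $\mu$ and $C$, depending only on $\mathcal F$, with the following property. If $n\rho\ge C\log n$, then Algorithm~\ref{alg:list} with $T=\lceil\log n\rceil$, followed by the least squares rule, recovers every label with probability tending to one, in polynomial time.
\end{corollary}

For instance, the corollary covers Example~\ref{ex:four} with uniformly distributed $t_i$, where any fixed number of communities share four dimensions.

\subsection{Optimality of the Two Margins}

Neither order in Eq.~\eqref{eq:rates} can be lowered by any estimator, even when the other condition holds with room to spare. Let $\mathcal M(\Delta_0,\Gamma_0)$ be the set of $\mu$-incoherent PABMs with $P_{ij}\ge\beta\rho$, $\Delta\ge\Delta_0$ and $\Gamma\ge\Gamma_0$.

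\begin{theorem}\label{thm:lower}
For each $K\ge2$ there are constants $\mu,\beta,c>0$ with the following property. Let $n\to\infty$ through multiples of $2K^2$, with $\log n\le n\rho\le n$.
\begin{enumerate}
\item[(a)] If $\Delta_0^2=cn\rho^2$ and $0<\Gamma_0^2=o(\rho\sqrt n)$, then
\[\liminf_n\ \inf_{\hat z}\sup_{\mathcal M(\Delta_0,\Gamma_0)}\PP\{d(\hat z,z)\ge n/4\}\ge\tfrac12.\]
This remains true if $P$ is required to have $K^2$ eigenvalues of order $n\rho$.
\item[(b)] If $\Delta_0^2=c\rho\log n$ and $\Gamma_0^2=cn\rho\log n$, then
\[\liminf_n\ \inf_{\hat z}\sup_{\mathcal M(\Delta_0,\Gamma_0)}\PP\{d(\hat z,z)>0\}\ge\tfrac12.\]
\end{enumerate}
\end{theorem}

Part (b) is the familiar single-vertex obstruction of the SBM (see Zhang and Zhou, 2016), restated in terms of our margins. Part (a) is a different obstruction. As $\Gamma^2$ falls through the order $\rho\sqrt n$, the attainable number of errors jumps from zero to a constant fraction of $n$.

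The proof perturbs the popularities of Example~\ref{ex:grid} by a relative amount $\epsilon$. For that family, Theorems~\ref{thm:select} and~\ref{thm:lower} place the transition at $\epsilon\asymp n^{-3/4}\rho^{-1/2}$. This is smaller by a factor $n^{1/4}$ than the scale $(n\rho)^{-1/2}$ at which a single popularity can be estimated.

\section{Discussion}\label{sec:discussion}

Orthogonal subspaces describe a PABM once its communities are given. For positive matrices, parallel null flats characterize the model and display all of its community structures in a single configuration. They show that the obstacle to identifiability is a hidden grid, which can occur at full rank. The statistical problem has the same shape: the local margin controls whether the candidate partitions can be listed, and the global margin controls whether the true one can be singled out.

Some questions remain. The bounds in Theorem~\ref{thm:ident} differ by a factor of less than $2^K$, and we do not know whether $K!$ is the exact maximum. Theorems~\ref{thm:flats}, \ref{thm:ident} and~\ref{thm:select}(b) require positive entries. When zeros are allowed, we have proved only that $\Gamma^2\gtrsim\rho n$ suffices. Finally, our algorithms take $K$, $\mu$ and $\rho$ as inputs, and we have determined the orders of the two margins but not the best constants.

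\appendix
\section{Proofs of Theorems~\ref{thm:list}, \ref{thm:select} and~\ref{thm:lower} and Corollary~\ref{cor:iid}}

Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $K$, $\mu$ and, where it is assumed, $\beta$. Let $\bar P=\E A$, which is $P$ with its diagonal set to zero, and let $N=A-\bar P$. Besides standard inequalities, we use two published results.
\begin{itemize}
\item (Lei and Rinaldo, 2015, Theorem~5.2.) If $\max_{ij}P_{ij}\le\rho$ and $n\rho\ge\log n$, then $\|N\|\le C\sqrt{n\rho}$ with probability at least $1-n^{-3}$, for an absolute constant $C$. Since $\|N\|\le n$, it follows that $\E\|N\|^2\le Cn\rho$.
\item (Tropp, 2012, Theorem~1.1.) Let $W$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$, with $\E W=mI$. Then $W\succeq(m/2)I$ with probability at least $1-re^{-m/(8R)}$.
\end{itemize}
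We also use the Cauchy--Binet formula, in the form
\begin{equation}\label{eq:cb}
\sum_{i,i',j,j'}(M_{ij}M_{i'j'}-M_{ij'}M_{i'j})^2=4\sum_{r<s}\sigma_r(M)^2\sigma_s(M)^2\le4\|M\|_F^2\sum_{s\ge2}\sigma_s(M)^2.
\end{equation}
Since $\Delta^2\le n\rho^2$, the hypothesis of Theorem~\ref{thm:list} implies $n\rho\ge\log n$. We begin with a column-wise error bound that needs no eigenvalue gap.

\begin{lemma}\label{lem:rows}
In the setting of Theorem~\ref{thm:list}, $\E\|\tilde P_i-P_i\|^2\le C\rho$ for every $i$. Moreover, $\max_i\|\hat P_i-P_i\|\le\eta$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Fix $i$ and let $Q=\sum_rv_rv_r^\top$. Let $\varepsilon=\|N\|+3\rho\sqrt n$. Then $\|A^{(i)}-P\|\le\varepsilon$, where the second term accounts for the diagonal and the $i$th row and column of $P$. Since $P$ has rank at most $K^2$, Weyl's inequality gives $\|A^{(i)}(I-Q)\|\le\varepsilon$, and so $\|P(I-Q)\|\le2\varepsilon$. Eq.~\eqref{eq:inc} with $x=(I-Q)P_i$ gives $\|x\|^4\le(\mu/n)\|Px\|^2\le(4\mu\varepsilon^2/n)\|x\|^2$. Thus
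\begin{equation}\label{eq:bias}
\|(I-Q)P_i\|^2\le4\mu\varepsilon^2/n.
\end{equation}
The entries of $N_i$ have variance at most $\rho$ and are independent of each other and of $A^{(i)}$. Hence $\E\|QN_i\|^2\le K^2\rho$. The first claim now follows from $\tilde P_i-P_i=QN_i-P_{ii}Qe_i-(I-Q)P_i$.

For the second claim, let $v=v_r$ and write
\[\langle v^\tau,A_i\rangle-\langle v,P_i\rangle=\langle v^\tau,N_i\rangle-P_{ii}\langle v^\tau,e_i\rangle-\langle v-v^\tau,P_i\rangle.\]
Since $\|v-v^\tau\|_1\le1/\tau$, each of the last two terms has modulus at most $\sqrt{\rho\log n}$. Given $A^{(i)}$, the first term is a sum of independent centered variables bounded by $\tau$, with total variance at most $\rho$. By Bernstein's inequality, its modulus exceeds $4\sqrt{\rho\log n}$ with probability at most $2\exp\{-16\log n/(2+8/3)\}\le2n^{-3}$. A union bound and Eq.~\eqref{eq:bias} give
\[\max_i\|\hat P_i-P_i\|\le6K\sqrt{\rho\log n}+C\sqrt\rho\]
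with probability at least $1-2K^2n^{-2}-n^{-3}$. This proves the claim for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
We twice use the following consequence of the separation theorem:
\begin{equation}\label{eq:sep}
\text{if }|\langle P_i,x\rangle|\le\kappa\max_{j\in I}|\langle P_j,x\rangle|\text{ for all }x,\text{ then }P_i\in\kappa\,\mathrm{conv}\{\pm P_j:j\in I\}.
\end{equation}

\emph{The anchors.} Let $\Sigma_k=\sum_{j\in C_k}P_jP_j^\top$, regarded as an invertible operator on $S_k$. Put $u_j=\Sigma_k^{-1/2}P_j$ for $j\in C_k$ and $u_j=0$ otherwise. Eq.~\eqref{eq:inc} gives $\|u_j\|^2\le\mu/n$, and $\E\sum_tu_{i_t}u_{i_t}^\top=(T/n)I$. By Tropp's bound, with probability at least $1-K^2e^{-T/(8\mu)}$ we have
\[\sum_{t:\,i_t\in C_k}P_{i_t}P_{i_t}^\top\succeq\frac T{2n}\Sigma_k\qquad\text{for all }k.\]
Assume this event and the event in Lemma~\ref{lem:rows}. For $i\in C_k$ and all $x$,
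\begin{equation}\label{eq:anchor}
\langle P_i,x\rangle^2\le\frac\mu nx^\top\Sigma_kx\le\kappa^2\max_{t:\,i_t\in C_k}\langle P_{i_t},x\rangle^2.
\end{equation}
For any guess $g$, define $B_k$ in the same way as $\hat B_k$, with $P$ in place of $\hat P$. For $s\ge1$,
\begin{equation}\label{eq:pert}
|\dist(\hat P_i,s\hat B_k)-\dist(P_i,sB_k)|\le(1+s)\eta\le2s\eta.
\end{equation}

\emph{The true labeling is listed.} Take $g(t)=z_{i_t}$. Eqs.~\eqref{eq:sep} and~\eqref{eq:anchor} give $P_i\in\kappa B_{z_i}$. For $k\ne z_i$ we have $B_k\subseteq S_k$, so $\dist(P_i,\kappa^2B_k)\ge\Delta>8\kappa^2\eta$. By Eq.~\eqref{eq:pert}, $z$ passes both tests in Step~3.

\emph{Nearby labelings are not listed.} Suppose that a guess $g$ produces $w\in\mathcal L$. By Eq.~\eqref{eq:pert}, every $i$ satisfies
\begin{equation}\label{eq:pop}
\dist(P_i,\kappa B_{w_i})\le4\kappa\eta,\qquad\dist(P_i,\kappa^2B_k)>4\kappa^2\eta\quad(k\ne w_i).
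\end{equation}
Suppose that $d(w,z)\le n/(2\mu)$, and rename the labels of $w$ and $g$ so that the identity permutation attains this distance. Let $I=\{j\in C_k:w_j=k\}$. By Eq.~\eqref{eq:inc}, the vertices of $C_k\setminus I$ contribute at most half of $x^\top\Sigma_kx$. Hence, for every $i\in C_k$,
\[\langle P_i,x\rangle^2\le\frac{2\mu}n\sum_{j\in I}\langle P_j,x\rangle^2\le\kappa^2\max_{j\in I}\langle P_j,x\rangle^2.\]
The $4\kappa\eta$-neighborhood of $\kappa B_k$ is convex and symmetric, and it contains $P_j$ for all $j\in I$. By Eq.~\eqref{eq:sep}, $\dist(P_i,\kappa^2B_k)\le4\kappa^2\eta$. Eq.~\eqref{eq:pop} then forces $w_i=k$. Thus $w=z$.
\end{proof}

\begin{remark}\label{rem:det}
Eq.~\eqref{eq:pop} shows that $w_i$ is the unique minimizer of $k\mapsto\dist(P_i,\kappa^2B_k)$. Let $\mathcal L_0$ consist of the labelings defined by this minimization, one for each guess, with ties broken by a fixed rule. Then $|\mathcal L_0|\le K^T$, and $\mathcal L\subseteq\mathcal L_0$ on the event used in the proof. The list $\mathcal L_0$ depends only on $P$ and the anchors, so it is independent of $A$. This is why selection needs no sample splitting.
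\end{remark}

The next two lemmas use the notation of Algorithm~\ref{alg:select}. Write $\sigma_{ab}(w,w')=\sigma_2(D_aPF_b)$, taken to be $0$ if $F_b$ has fewer than two columns.

\begin{lemma}\label{lem:gram}
In the setting of Theorem~\ref{thm:list}, fix labelings $w,w'$ and labels $a,b$. There is a random variable $\zeta\ge0$ with $\E\zeta\le C\rho\sqrt n$ such that
\[\tfrac12\sigma_{ab}(w,w')^2-\zeta\le s_{ab}(w,w')\le\tfrac32\sigma_{ab}(w,w')^2+\zeta.\]
\end{lemma}

\begin{proof}
Write $D=D_a$, $G=G_a$ and $F=F_b$. By the Courant--Fischer theorem, it suffices to show that
\[\bigl|f^\top Gf-\|DPf\|^2\bigr|\le\tfrac12\|DPf\|^2+\zeta\]
for all unit vectors $f$ in the range of $F$. Substituting $A=\bar P+N$ gives
\begin{equation}\label{eq:expand}
f^\top Gf=\|D\bar Pf\|^2+2\langle D\bar Pf,Nf\rangle+\sum_jf_j^2r_j+f^\top Uf.
\end{equation}
Here $r_j=\|D\tilde P_j\|^2-\|D\bar P_j\|^2-2\langle D\bar P_j,N_j\rangle$, and $U$ is $NDN$ with its diagonal set to zero.

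\emph{The first two terms.} Let $Q$ be the projection on the range of $D\bar PF$, and let $\nu=\|QNF\|_F$. For fixed unit vectors $u,v$ we have $\E(u^\top Nv)^2\le2\rho$, so $\E\nu^2\le2K^2\rho$. Put $x=\|DPf\|$. Then $\|D\bar Pf\|$ is within $\rho$ of $x$. The sum of the first two terms therefore differs from $x^2$ by at most
\[2x\rho+\rho^2+2(x+\rho)\nu\le\tfrac12x^2+3(\rho+\nu)^2.\]

\emph{The third term.} We have $\|\bar P_j\|\le\rho\sqrt n$ and $\E\langle D\bar P_j,N_j\rangle^2\le n\rho^3$. Lemma~\ref{lem:rows} gives $\E\|\tilde P_j-\bar P_j\|^2\le C\rho$. Hence $\E|r_j|\le C\rho\sqrt n$. Also $f_j^2\le(FF^\top)_{jj}$, and these diagonal entries sum to at most $K$.

\emph{The fourth term.} For fixed unit vectors $u,v$,
\[u^\top Uv=\sum_{i:\,w_i=a}\ \sum_{j<j'}N_{ij}N_{ij'}(u_jv_{j'}+u_{j'}v_j).\]
Since $N_{ii}=0$, the nonzero terms are indexed by paths of length two. Different paths have different edge sets, so the terms are centered and uncorrelated. Thus $\E(u^\top Uv)^2\le2n\rho^2$, and $\E\|F^\top UF\|_F\le K\rho\sqrt{2n}$.

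The lemma follows with $\zeta=3(\rho+\nu)^2+\sum_j(FF^\top)_{jj}|r_j|+\|F^\top UF\|_F$.
\end{proof}

The second lemma shows that the few directions supplied by the true partition capture a constant fraction of the misfit of any other partition.

\begin{lemma}\label{lem:compress}
If $P$ is a PABM with $P_{ij}\ge\beta\rho$ for all $i,j$, then every labeling $w$ satisfies $\Phi_P(w)\le C\max_{a,b}\sigma_{ab}(w,z)$.
\end{lemma}

\begin{proof}
Both sides are proportional to $\rho$, so take $\rho=1$. Let $\sigma$ be the maximum on the right. Fix a nonempty block $M=P_w^{(ab)}$, of size $m\times m'$. Let $E_a$ be the orthogonal projection that averages a vector indexed by $w^{-1}(a)$ over each set $w^{-1}(a)\cap C_k$, and define $E_b$ likewise. For a positive matrix $W$, let $\mathcal R(W)=W\one\one^\top W/(\one^\top W\one)$. The matrix $R=\mathcal R(M)$ has rank one, so it suffices to prove $\|M-R\|_F\le C\sigma$.

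The matrix $W=ME_b$ has entries in $[\beta,1]$, rank at most $K$, and second singular value $\sigma_{ab}(w,z)\le\sigma$. Since $E_b\one=\one$, we have $\mathcal R(W)=RE_b$. Furthermore,
\[(W-\mathcal R(W))_{ij}=\frac1{\one^\top W\one}\sum_{i',j'}(W_{ij}W_{i'j'}-W_{ij'}W_{i'j}).\]
The Cauchy--Schwarz inequality and Eq.~\eqref{eq:cb} give
\[\|(M-R)E_b\|_F^2\le\frac{mm'}{(\beta mm')^2}\cdot4mm'\cdot K\sigma^2=\frac{4K\sigma^2}{\beta^2}.\]
The same argument for the block $(b,a)$ gives this bound for $\|E_a(M-R)\|_F^2$. It then holds for $\|E_a(M-R)E_b\|_F^2$ as well.

Both $M$ and $R$ have rank one on each product $(w^{-1}(a)\cap C_k)\times(w^{-1}(b)\cap C_\ell)$. Therefore
\[M_{ij}=\frac{(ME_b)_{ij}(E_aM)_{ij}}{(E_aME_b)_{ij}},\qquad R_{ij}=\frac{(RE_b)_{ij}(E_aR)_{ij}}{(E_aRE_b)_{ij}}.\]
All entries in these formulas lie in $[\beta^2,1/\beta]$, where the map $(x,y,t)\mapsto xy/t$ is Lipschitz. Summing the squared differences gives $\|M-R\|_F\le C\sigma$.
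\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Work on the event of probability at least $1-\delta$ from the proof of Theorem~\ref{thm:list}. On this event $z\in\mathcal L$, and every $w\in\mathcal L$ with $d(w,z)>0$ has $\Phi_P(w)\ge\Gamma$.

(a) $\Phi_M(w)$ is the Frobenius distance from $M$ to the set of matrices whose $w$-blocks have rank at most one, so it is $1$-Lipschitz in $M$. Since $\Phi_{\tilde P}(\hat z)\le\Phi_{\tilde P}(z)$ and $\Phi_P(z)=0$, we get $\Phi_P(\hat z)\le2\|\tilde P-P\|_F$. Lemma~\ref{lem:rows} gives $\E\|\tilde P-P\|_F^2\le Cn\rho$, and Markov's inequality finishes the proof.

(b) Condition on the anchors, which fixes the list $\mathcal L_0$ of Remark~\ref{rem:det}. Let $Z$ be the sum of the variables $\zeta$ of Lemma~\ref{lem:gram} over all $a,b$ and all pairs $(z,w)$ and $(w,z)$ with $w\in\mathcal L_0$. Then $\E Z\le CK^T\rho\sqrt n$.

The blocks of $P$ under $z$ have rank one, so $\sigma_{ab}(z,w)=0$ for all $w$, and $s(z)\le Z$. If $w\in\mathcal L$ and $d(w,z)>0$, then Lemmas~\ref{lem:gram} and~\ref{lem:compress} give $s(w)\ge\max_{a,b}s_{ab}(w,z)\ge c\Gamma^2-Z$. An error therefore requires $2Z\ge c\Gamma^2$, and Markov's inequality applies again.
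\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Almost surely, all pairs $(z_i,\lambda_i)$ lie in the compact set $\mathcal X$ and their empirical distribution converges weakly to $\mathcal F$. Fix such a realization. In this proof, constants depend on $\mathcal F$.

\emph{Incoherence.} Let $W_k=\spn\{\lambda:(k,\lambda)\in\mathcal X\}$. The matrix $n^{-1}\sum_{i\in C_k}\lambda_i\lambda_i^\top$ converges to a limit that is positive definite on $W_k$. The argument of Remark~\ref{rem:full}, with $\vartheta$ projected on $W_k$, gives Eq.~\eqref{eq:inc} for a constant $\mu$ and all large $n$.

\emph{Local margin.} Let $\mathcal S_k$ be the span of the functions $h(x',\cdot)$ on $\mathcal X$, as $x'$ ranges over the points with label $k$. Suppose that $h(x,\cdot)\in\mathcal S_k$ for some $x\in\mathcal X$ with another label. Moving $x$ to class $k$ adds a row and a column that are linear combinations of those already there, so no block gains rank. This contradicts identifiability. By continuity and compactness, the $L^2(\mathcal F)$ distance from $h(x,\cdot)$ to $\mathcal S_k$ is bounded away from zero over all such $x$ and $k$.

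The functions $h(x,\cdot)$ span a finite-dimensional space of continuous functions on $\mathcal X$. On this space the empirical $L^2$ norm is eventually at least half the $L^2(\mathcal F)$ norm. Hence $\Delta\ge c\rho\sqrt n$ for large $n$, and the hypothesis of Theorem~\ref{thm:list} holds when $n\rho\ge C\log n$.

\emph{Global margin.} We claim that $\liminf\Gamma/(n\rho)>0$. If not, then along a subsequence there are labelings $w$ with $d(w,z)>n/(2\mu)$ and $\Phi_P(w)=o(n\rho)$. Along a further subsequence, the empirical distribution of $((z_i,\lambda_i),w_i)$ converges to a distribution $\mathcal G$ on $\mathcal X\times[K]$ with first marginal $\mathcal F$. By Eq.~\eqref{eq:cb}, the squared $2\times2$ minors within the blocks of $w$ sum to $o(n^4\rho^4)$. Passing to the limit and using continuity, we find that $h$ satisfies Eq.~\eqref{eq:minor} on the support of $\mathcal G$, with classes given by the last coordinate.

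By compactness, this support projects onto $\mathcal X$. Choose for each $x\in\mathcal X$ a label $a(x)$ with $(x,a(x))$ in the support. Every such choice is admissible, so it gives the true partition and uses all $K$ labels. No $x$ can have two possible labels, since changing the choice at $x$ alone would change the partition. Thus, under $\mathcal G$, the last coordinate is a fixed permutation of the true label. This gives $d(w,z)=o(n)$, a contradiction.

It follows that $\rho n/\Gamma^2\to0$, and also $\delta\to0$. Apply Theorem~\ref{thm:select}(a) conditionally on the pairs $(z_i,\lambda_i)$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with an observation used in both parts. Suppose that all $|C_k|\ge n/\mu$, and let $\gamma=1/(2\mu K^2)$. Then
\begin{equation}\label{eq:mixed}
\begin{gathered}
d(w,z)>n/(2\mu)\ \text{ implies that some class of $w$ contains}\\
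\text{at least $\gamma n$ vertices from each of two communities.}
\end{gathered}
\end{equation}
To see this, call $(k,a)$ heavy if $|C_k\cap w^{-1}(a)|\ge\gamma n$. Every $k$ belongs to a heavy pair. If no $a$ belonged to two, the heavy pairs would define a permutation, and $d(w,z)\le K^2\gamma n=n/(2\mu)$.

\emph{Part (a): the models.} Start from Example~\ref{ex:grid}. Pair off the vertices within each cell. Independently for each pair, give its two vertices opposite random signs $\xi_i$. Define a PABM $P^\xi$ with communities $z$ by
\[\lambda_{ik}=e^{-kz_i'}(1+\epsilon k\xi_i).\]
If $\epsilon$ is below a constant depending on $K$, these numbers lie in $[e^{-K^2}/2,1]$. By continuity at $\epsilon=0$, we also have $\sum_{i\in C_k}\lambda_i\lambda_i^\top\succeq cnI$. Take $\beta=e^{-2K^2}/4$. By Remarks~\ref{rem:ktt} and~\ref{rem:full}, $P^\xi$ has $K^2$ eigenvalues of order $n\rho$, is $\mu$-incoherent for some $\mu=\mu(K)\ge2K$, and has $\Delta^2\ge cn\rho^2$.

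To bound $\Gamma$, consider the $K+1$ subsets of $C_1$ on which $(z_i',\xi_i)$ equals $(1,1),\dots,(K,1)$ and $(1,-1)$. Each has $n/(2K^2)$ elements. For $i,i'$ in different subsets and $k\ne\ell$,
\[|\lambda_{ik}\lambda_{i'\ell}-\lambda_{i\ell}\lambda_{i'k}|\ge c\epsilon.\]
Indeed, the left side has a positive limit as $\epsilon\to0$ if $z_i'\ne z_{i'}'$, and otherwise it equals $2\epsilon|k-\ell|e^{-k-\ell}$.

Let $d(w,z)>n/(2\mu)$. Two of the $K+1$ subsets share a most frequent label under $w$. This gives $cn$ disjoint pairs $(i,i')$ as above within one class of $w$. Eq.~\eqref{eq:mixed} gives $cn$ disjoint pairs $(j,j')\in C_k\times C_\ell$, with $k\neq\ell$, within one class of $w$. The submatrix with rows $i,i'$ and columns $j,j'$ has norm at most $2\rho$ and determinant
\[\rho^2\lambda_{j1}\lambda_{j'1}(\lambda_{ik}\lambda_{i'\ell}-\lambda_{i\ell}\lambda_{i'k}).\]
Its distance from the matrices of rank at most one is therefore at least $c\rho\epsilon$. One block of $w$ contains $cn^2$ disjoint submatrices of this kind, so $\Gamma\ge c_1n\rho\epsilon$ for some $c_1=c_1(K)$.

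Choose $\epsilon=\Gamma_0/(c_1n\rho)$. Then $\theta:=n^{3/2}\rho\epsilon^2\to0$ and $\epsilon\to0$. For large $n$, every $P^\xi$ belongs to $\mathcal M(\Delta_0,\Gamma_0)$.

\emph{Part (a): indistinguishability.} Let $\PP_0$ be the law of $A$ under $P^0$, and let $\PP_1$ be its law under $P^\xi$, averaged over $\xi$. Write $P_{ij}^\xi=P_{ij}^0(1+g_{ij})$, where
\[1+g_{ij}=(1+\epsilon z_j\xi_i)(1+\epsilon z_i\xi_j).\]
Let $g'$ come from an independent copy $\xi'$, and let $\omega_{ij}=P^0_{ij}/(1-P^0_{ij})\le\rho$. Independence of the edges gives
\[1+\chi^2(\PP_1,\PP_0)=\E\prod_{i<j}(1+\omega_{ij}g_{ij}g'_{ij})\le\E\exp\Bigl(\sum_{i<j}\omega_{ij}g_{ij}g'_{ij}\Bigr).\]
For a cell $I$ let $t_I=\sum_{i\in I}\xi_i\xi_i'$. For cells $I\subseteq C_k$ and $I'\subseteq C_\ell$, the weight $\omega_{ij}$ is constant on $I\times I'$. Since the signs sum to zero in every cell,
\[\sum_{i\in I,\,j\in I'}g_{ij}g_{ij}'=\epsilon^2\frac n{K^2}(\ell^2t_I+k^2t_{I'})+\epsilon^4k^2\ell^2t_It_{I'}.\]
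The terms with $i=j$ contribute at most $Cn\rho\epsilon^2$ in modulus to the weighted sum. Using $|t_I|\le n$, we obtain
\[\sum_{i<j}\omega_{ij}g_{ij}g_{ij}'\le C\theta W,\qquad W=n^{-1/2}\Bigl(1+\sum_I|t_I|\Bigr).\]
The $t_I$ are independent, and each is twice a sum of $|I|/2$ independent signs. Hence $\E e^{|t_I|/\sqrt n}\le2e$ and $\E e^W\le C$. Once $C\theta\le1$, Jensen's inequality gives $\E e^{C\theta W}\le(\E e^W)^{C\theta}\to1$. The total variation distance between $\PP_1$ and $\PP_0$ therefore tends to zero.

Exchanging $z$ and $z'$ gives a second mixture $\PP_2$ with the same properties, whose models have communities $z'$. Since $d(z,z')\ge n/2$, the events $\{d(\hat z,z)<n/4\}$ and $\{d(\hat z,z')<n/4\}$ are disjoint. One of them has $\PP_0$-probability at most $1/2$. Its probability is then at most $1/2+o(1)$ under the corresponding mixture, and hence under some model in that mixture.

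\emph{Part (b).} Let $s=\frac1{10}\sqrt{\rho\log n/n}\le\rho/10$. Consider SBMs with edge probability $\rho/4+s$ within communities and $\rho/4$ between them. These are PABMs with $P_{ij}\ge\beta\rho$. Start from a labeling with equal communities, and form $n/K$ models by moving one vertex of community $1$ to community $2$. For large $n$ these models have distinct partitions, and all their communities have at least $n/(2K)$ vertices. They are therefore $\mu$-incoherent.

Two vertices in different communities span the principal submatrix
\[\begin{bmatrix}\rho/4+s&\rho/4\\ \rho/4&\rho/4+s\end{bmatrix},\]
whose smaller singular value is $s$. Each $S_k$ is a line, so pairing coordinates from the two communities gives $\Delta^2\ge s^2n/(2K)\ge c\rho\log n$. If $d(w,z)>n/(2\mu)$, then by Eq.~\eqref{eq:mixed} a diagonal block of $w$ contains at least $(\gamma n)^2$ disjoint copies of this submatrix. Thus $\Gamma^2\ge\gamma^2n^2s^2\ge cn\rho\log n$.

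Each of the $n/K$ models differs from the starting model in at most $n$ edge probabilities. Its Kullback--Leibler divergence from that model is at most $8ns^2/\rho=0.08\log n$. By Fano's inequality, the average error probability of any estimator is at least
\[1-\frac{0.08\log n+\log2}{\log(n/K)},\]
which exceeds $1/2$ for large $n$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics} 48.

Arora, S., Karger, D. and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{Journal of Computer and System Sciences} 58.

Balcan, M.-F., Blum, A. and Vempala, S. (2008). A discriminative framework for clustering via similarity functions. \emph{Proceedings of STOC}.

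Bhadra, S., Tang, M. and Sengupta, S. (2025). A unified framework for community detection and model selection in blockmodels. arXiv:2505.22459.

Dreveton, M., Liu, E.~S., Grossglauser, M. and Thiran, P. (2025). Optimal graph clustering without edge density signals. arXiv:2510.21669.

Hoff, P. (2008). Modeling homophily and stochastic equivalence in symmetric relational data. \emph{Advances in Neural Information Processing Systems} 20.

Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Karki, J., Huang, D. and Zhao, Y. (2025). Variational estimators for node popularity models. arXiv:2511.17783.

Karrer, B. and Newman, M.~E.~J. (2011). Stochastic blockmodels and community structure in networks. \emph{Physical Review E} 83.

Koo, J., Tang, M. and Trosset, M.~W. (2021). Popularity adjusted block models are generalized random dot product graphs. arXiv:2109.04010.

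Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics} 43.

McSherry, F. (2001). Spectral partitioning of random graphs. \emph{Proceedings of FOCS}.

Noroozi, M., Rimal, R. and Pensky, M. (2021). Estimation and clustering in popularity adjusted block model. \emph{Journal of the Royal Statistical Society, Series B} 83. Statements are cited as they appear in arXiv:1902.00431.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory} 54.

Rubin-Delanchy, P., Cape, J., Tang, M. and Priebe, C.~E. (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. \emph{Journal of the Royal Statistical Society, Series B} 84.

Sengupta, S. and Chen, Y. (2018). A block model for node popularity in networks with community structure. \emph{Journal of the Royal Statistical Society, Series B} 80.

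Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.

Yuan, Q., Liu, B., Li, D. and Xue, L. (2025). Strongly consistent community detection in popularity adjusted block models. arXiv:2506.07224.

Zhang, A.~R., Cai, T.~T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Annals of Statistics} 50.

Zhang, A.~Y. and Zhou, H.~H. (2016). Minimax rates of community detection in stochastic block models. \emph{Annals of Statistics} 44.

\endgroup
\end{document}
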